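# An N-Slope Approximation Theorem for the Mixed-Integer Infinite Relaxation

Claude

*Autonomous unpublished manuscript*

**Abstract** Minimal functions with $m+1$ slopes that depend on all $m$ rows are facets of the infinite relaxation. We study how much is lost by using only functions with $N$ slopes when integer and continuous nonbasic variables are both present. The answer depends on the asymmetry $\Delta$ of the Lipschitz minimal function to be approximated, that is, the largest ratio between its derivatives at the origin in opposite directions.

For 2 rows, any right-hand side, $N\ge3$ and $\Delta\ge256$, the worst-case loss is a factor $\cosh(\Theta(\log\Delta/N))$. Thus no bounded number of slopes guarantees a constant factor, while $O(\log\Delta)$ slopes do.

For $m\ge3$ rows and a rational right-hand side with denominator $d$, we show that $O(m\log(m\Delta))$ slopes give a factor $O(d+m^{3/2})$. If $d\ge4(m+2)^{3/2}$, the loss is within a factor $1\pm\epsilon$ of $d+1$ for all $N$ between $12m\ln(8m\Delta/\epsilon)$ and $\frac\epsilon5(\frac{\Delta}{d+1})^{1/8}$. The upper bounds are achieved by a single facet, and the lower bounds hold for all $N$-slope cuts used together.

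**Keywords** Integer Programming, Cutting Planes, Corner Polyhedron, Infinite Relaxation, 3-Slope Theorem

**Mathematics Subject Classification** 90C10, 90C11

## 1 Introduction

Take $m$ rows of a simplex tableau whose basic variables are integer, and drop the sign constraints on these variables. What remains is the mixed-integer corner relaxation

$$f+\sum_{r\in R}rs_r+\sum_{p\in P}py_p\in\mathbb Z^m,\qquad s\in\mathbb R_+^R,\quad y\in\mathbb Z_+^P,\tag{CP}$$

where $R,P\subseteq\mathbb R^m$ are finite and $f\notin\mathbb Z^m$. The *infinite relaxation* (IR) of Gomory and Johnson [10] has $R=\emptyset$, $P=\mathbb R^m$ and $y$ of finite support. We write $b=-f$. For rational $f$, the *denominator* of $f$ is the least positive integer $d$ with $df\in\mathbb Z^m$.

*Valid functions and facets.* A function $\pi\ge0$ is *valid* if $\sum_p\pi(p)y_p\ge1$ for all solutions of (IR). It is *minimal* if no other valid function lies below it. It is a *facet* if no other valid function is tight at all the solutions where $\pi$ is tight.

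**Theorem 1 (Gomory and Johnson [10])** *A function $\pi\ge0$ is minimal if and only if it vanishes on $\mathbb Z^m$, is subadditive, and satisfies the symmetry condition $\pi(x)+\pi(b-x)=1$ for all $x$.*

Continuous variables receive their coefficients from the derivative $\pi^\circ(x)=\lim_{t\downarrow0}\pi(tx)/t$. Every Lipschitz minimal function gives the cut

$$\pi[s,y]:=\sum_{r\in R}\pi^\circ(r)s_r+\sum_{p\in P}\pi(p)y_p\ \ge\ 1\tag{1}$$

for (CP). These are exactly the nontrivial minimal inequalities of the mixed-integer infinite relaxation, in which $R=P=\mathbb R^m$ [12, 4].

*Slopes.* A function has $N$ *slopes* if it is continuous and piecewise linear, on a locally finite subdivision, and its gradient takes $N$ values. The next theorem is due to Gomory and Johnson [10] for $m=1$, to Cornuéjols and Molinaro [8] for $m=2$ (in terms of boundary directions), and to Basu, Hildebrand, Köppe and Molinaro [5] in general.

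**Theorem 2** *A minimal function with $m+1$ slopes that does not factor through a linear map of rank less than $m$ is a facet.*

Cornuéjols and Molinaro suggested that their 3-slope facets might be as central for two rows as 2-slope functions are for one. They also asked how the theorem could lead to stronger cuts. Two lines of work support the idea that few slopes are enough.

- *Only integer columns.* For rational $f$, every continuous minimal function is a uniform limit of $(m+1)$-slope facets. This was proved by Basu, Hildebrand and Molinaro [6] for $m=1$ and by Lebair and Basu [15] for all $m$; see also Köppe and Zhou [14].
- *Only continuous columns.* For $m=2$, triangle cuts approximate the hull within a factor 2 [2]. For all $m$ and rational $f$, Averkov, Basu and Paat [1] showed that lattice-free polyhedra with $m+1$ facets give a factor depending only on $m$ and $d$.

Neither line covers a tableau with both kinds of columns. Uniform approximation does not control $\pi^\circ$, and lattice-free sets in $\mathbb R^m$ do not see the integrality of $y$. Facets with arbitrarily many slopes exist [3], but this does not show that they are needed for approximation.

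*Our results.* We show that they are needed, and we bound the number of slopes required from both sides. The *asymmetry* of a Lipschitz minimal function $\varphi$ is the least $\Delta\ge1$ such that

$$\varphi^\circ(-x)\le\Delta\,\varphi^\circ(x)\quad\text{for all }x.$$

It is always finite (Lemma 2). The *$N$-slope closure* of (CP) is the set of real vectors $(s,y)\ge0$ that satisfy (1) for all minimal $\pi$ with at most $N$ slopes.

Fix $f$, $N$ and $\Delta\ge1$, and let $\varphi$ range over the Lipschitz minimal functions of asymmetry at most $\Delta$. We use two measures of the loss.

- $\rho_{\rm one}$ is the infimum of the numbers $\rho$ such that every $\varphi$ satisfies $\pi\le\rho\varphi$ for some facet $\pi$ with at most $N$ slopes.
- $\rho_{\rm all}$ is the supremum of $1/\varphi[s,y]$ over all $\varphi$, all $R,P$, and all $(s,y)$ in the $N$-slope closure.

The second is the worst-case measure of Goemans [9], as used in [1, 2]. Since $\pi\le\rho\varphi$ implies $\pi^\circ\le\rho\varphi^\circ$, we have $\rho_{\rm all}\le\rho_{\rm one}$. For one row and $N=2$ nothing is lost, by Corollary 2 below. Two rows behave differently.

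**Theorem 3** *Let $m=2$, $f\notin\mathbb Z^2$, $N\ge3$ and $\Delta\ge256$. Then*

$$\cosh\Big(\frac{\ln\Delta}{16N}\Big)\ \le\ \rho_{\rm all}\ \le\ \rho_{\rm one}\ \le\ \cosh\Big(\frac{128\ln\Delta}{N}\Big).$$

In particular, all 3-slope cuts together can be arbitrarily weak, even for $f=(\frac12,\frac12)$. Twelve columns of each kind suffice to show this. From three rows on, the denominator of $f$ also matters.

**Theorem 4** *Let $m\ge3$, let $f$ be rational with denominator $d$, and let $N>m$. Then*

$$\rho_{\rm one}\le2d+2(m+2)^{5/2}(8m\Delta)^{8m^2/N}.$$

*If $\Delta\ge(d+1)(10N)^8$, then $\rho_{\rm all}\ge\frac15\big(d+\Delta^{m/(120N)}\big)$.*

For fixed $m$, the loss in this range is therefore $d+\Delta^{\Theta(1/N)}$ up to constant factors. With logarithmically many slopes and $d$ large enough, we also find the constant. Let $d^*$ be the least integer $n\ge4(m+2)^{3/2}$ with $n\equiv1\pmod d$. Then $d^*\le d+4(m+2)^{3/2}$, and $d^*=d+1$ whenever $d\ge4(m+2)^{3/2}$.

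**Theorem 5** *Let $m\ge3$, let $f$ be rational with denominator $d$, and let $0<\epsilon<1$.*

*(a) If $N\ge12m\ln(8m\Delta/\epsilon)$, then $\rho_{\rm one}\le(1+\epsilon)d^*$.*

*(b) If $\Delta\ge(d+1)(5N/\epsilon)^8$, then $\rho_{\rm all}\ge(1-\epsilon)(d+1)$.*

So when $d\ge4(m+2)^{3/2}$, one facet with logarithmically many slopes has essentially the same guarantee as all cuts with exponentially more slopes together. For rational data the asymmetry can be eliminated. The resulting bounds do not depend on the number of columns.

**Corollary 1** *Let $q\ge2$ be an integer. Suppose that $\{f\}\cup P\subseteq\frac1q\mathbb Z^m$ and $R\subseteq\mathbb Z^m\cap[-q,q]^m$. Consider a valid inequality for (CP) with nonnegative coefficients and right-hand side 1.*

*(a) If $m=2$ and $0<\epsilon<1$, some facet with $O(\epsilon^{-1/2}\log q)$ slopes gives a cut whose coefficients are at most $1+\epsilon$ times those of the inequality.*

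*(b) If $m\ge3$, the same holds with $O(m^2\log(mq))$ slopes and the factor $2d^*$.*

*(c) Conversely, let $m=2$, let $f$ have denominator $d$, and let $N\ge3$ and $\lambda\ge2$ be integers. There is such an instance with $q=160dN\lambda^{20N}$, and such an inequality, whose left-hand side is at most $5/\lambda$ at a point of the $N$-slope closure.*

The proofs have three parts. Section 3 reduces the construction of a facet to the choice of its slopes. Section 4 chooses the slopes. Its main observation is that, if $n\equiv1\pmod d$, a sum of $n$ solutions of (CP) is again a solution. This lets a center-of-gravity argument work on a nonconvex set. Section 5 uses integer columns to place prescribed points near the origin, and then places them on parabolas.

## 2 Notation and Definitions

*Gauges.* A *gauge* is a finite sublinear function that is positive outside the origin. An *$N$-gauge* is a gauge that is the maximum of at most $N$ linear functions. The asymmetry of a gauge $\psi$ is $\max_{x\ne0}\psi(-x)/\psi(x)$.

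Suppose this asymmetry is at most $\Delta$. In an Auerbach basis of the norm $\max\{\psi(x),\psi(-x)\}$, that norm lies between $|x|_\infty$ and $|x|_1$. In these coordinates

$$|x|_\infty/\Delta\ \le\ \psi(x)\ \le\ |x|_1.\tag{2}$$

We use such coordinates only in statements that do not involve the lattice.

*Admissible functions.* We call $\varphi\ge0$ *admissible* if it is Lipschitz and subadditive, vanishes on $\mathbb Z^m$, and has $\varphi(b)\ge1$. Such a function is periodic modulo $\mathbb Z^m$. It is *reduced* if it vanishes only on $\mathbb Z^m$. Its asymmetry is defined as before. We prove all upper bounds for admissible $\varphi$. The two lemmas of this section are routine and are proved in Appendix A.

**Lemma 1** *If $\varphi$ is admissible, then $\varphi^\circ$ exists and is sublinear, $\varphi\le\varphi^\circ$, and $\varphi(x)=\varphi^\circ(x)-o(|x|)$ as $x\to0$. The inequality $\varphi[s,y]\ge1$ is valid for (CP).*

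*Rigid functions.* Let $E(\pi)=\{(x,y):\pi(x)+\pi(y)=\pi(x+y)\}$. A minimal function $\pi$ is *rigid* if the only minimal $\theta$ with $E(\pi)\subseteq E(\theta)$ is $\pi$ itself. The Facet Theorem [8, Theorem 5] states that rigid functions are facets.

**Lemma 2** *Every admissible $\varphi$ has the form $\tilde\varphi\circ T$, where $T:\mathbb R^m\to\mathbb R^{m'}$ is linear and onto, $T\mathbb Z^m\subseteq\mathbb Z^{m'}$, and $\tilde\varphi$ is reduced and admissible for $Tb$. The two functions have the same finite asymmetry. If $\tilde\pi$ is rigid for $Tb$, then $\tilde\pi\circ T$ is rigid for $b$.*

Our upper bounds only improve when the dimension drops, and they use $d$ only through $db\in\mathbb Z^m$. So we may assume in their proofs that $\varphi$ is reduced. Then $\varphi^\circ$ is a gauge.

*Prescribed slopes.* Let $G\subseteq\mathbb R^m$ be finite. The functions with slopes in $G$ are closed under translations, adding constants, minima and maxima, and hence under taking the median of three. They are also closed under replacing $u(x)$ by $u(\nu x)/\nu$ for any $\nu\neq0$. Each of them satisfies

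$$u(x+y)\le u(y)+\max_{g\in G}g\cdot x.\tag{3}$$

Two distinct slopes $g,g'$ *meet* in $u$ if, near some point $x_0$,

$$u(x)=u(x_0)+\min\{g\cdot(x-x_0),\ g'\cdot(x-x_0)\}.$$

## 3 Fill-in Theorem

The following theorem turns a suitable set of slopes into a facet.

**Theorem 6 (Fill-in Theorem)** *Let $\varphi$ be reduced and admissible, let $C\geq1$, and let $\gamma\le C\varphi^\circ$ be an $N$-gauge such that*

$$C\varphi(b-u)+\gamma(u)\ge1\quad\text{for all }u\in\mathbb R^m.\tag{4}$$

*For every $\epsilon>0$ there is a rigid function $\pi$ with at most $N$ slopes such that $\pi\le(1+\epsilon)C\varphi$ and $\gamma\le\pi^\circ\le(1+\epsilon)\gamma$.*

If $\gamma\ge\varphi^\circ$, then (4) follows from $\varphi(b-u)+\varphi(u)\ge1$. This gives a special case that we use often.

**Corollary 2** *The conclusion of Theorem 6 holds for every $N$-gauge $\gamma$ with $\varphi^\circ\le\gamma\le C\varphi^\circ$.*

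The construction starts from Johnson's fill-in [12] and then restores symmetry, as in [6, 15]. Here the slopes are prescribed and there may be more than $m+1$ of them, so Theorem 2 does not apply. We obtain rigidity by making every two slopes meet.

**Lemma 3** *Let $G=\{g_1,\dots,g_N\}\subseteq\mathbb Q^m$ be the vertex set of a polytope with the origin in its interior. Suppose that $\sum_i\mu_ig_i=0$ for positive integers $\mu_i$ with odd sum. Then there is an odd periodic function $v$ with slopes in $G$ in which every two elements of $G$ meet.*

*Proof* Let $\gamma(x)=\max_ig_i\cdot x$, and let $K$ be a common denominator of the $g_i$. Define

$$S(x,t)=\sum_i\mu_i\Big(\lfloor K(g_i\cdot x-t)\rfloor+\tfrac12\Big).$$

This is never zero, because $\sum_i\mu_i$ is odd. As a function of $t$ it is nonincreasing and goes from $+\infty$ to $-\infty$. So it changes sign at a unique point $\ell(x)$. We record four properties.

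- $S(x+z,t)=S(x,t)$ for $z\in\mathbb Z^m$, so $\ell$ is periodic.
- $S(-x,-t)=-S(x,t)$ outside a discrete set of values of $t$, so $\ell$ is odd.
- $S(x+u,t+\gamma(u))\le S(x,t)$, so $\ell(x+u)\le\ell(x)+\gamma(u)$ and $\ell$ is continuous.
- $S(x,\cdot)$ jumps at $\ell(x)$, so $\ell(x)\in g_i\cdot x+\frac1K\mathbb Z$ for some $i$.

Thus $\ell$ is locally a continuous selection among finitely many affine functions, and it has slopes in $G$. Since $0\notin G$ and $\ell$ is odd, $\ell$ is positive on some open set.

In this set choose points $x_{ij}$, for $i<j$, that are distinct modulo $\mathbb Z^m$. For each $i$ choose $c_i$ with $g_i\cdot c_i=1>g_j\cdot c_i$ for all $j\ne i$. For $\tau>0$, let $H$ consist of the points $x_{ij}-\tau c_i$ and $x_{ij}-\tau c_j$ and their integer translates. Put $a(x)=\min_{z\in H}\gamma(x-z)\ge0$. If $\tau$ is small, then near $x_{ij}$

$$a(x)=\tau+\min\{g_i\cdot(x-x_{ij}),\ g_j\cdot(x-x_{ij})\}<\ell(x).$$

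The function $v(x)=\operatorname{median}\{a(x),-a(-x),\ell(x)\}$ is odd and periodic and has slopes in $G$. It equals $a$ near each $x_{ij}$. ∎

### 3.1 Proof of the Fill-in Theorem

Replacing $\varphi$ by $C\varphi$, we assume $C=1$. Fix $\delta>0$ with $(1+\delta)(1+3\delta)\le1+\epsilon$.

*Rational slopes.* Write $\gamma(x)=\max_ig_i\cdot x$, where the $g_i$ are the vertices of a polytope (decrease $N$ if necessary). The origin is interior to this polytope, so it is a combination of all the $g_i$ with positive weights. Approximate these weights, up to scaling, by positive integers $\mu_i$ with odd sum. Choose rational $g_i'$ close to $(1+2\delta)g_i$ for $i<N$, and determine $g_N'$ from $\sum_i\mu_ig_i'=0$.

If the approximations are close enough, the $g_i'$ are the vertices of their convex hull, and their gauge $\gamma'$ satisfies $(1+\delta)\gamma\le\gamma'\le(1+3\delta)\gamma$. Rename $g_i'$, $\gamma'$ and $(1+3\delta)\varphi$ as $g_i$, $\gamma$ and $\varphi$. Now Lemma 3 applies to $G=\{g_i\}$, and

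$$\gamma\le\varphi^\circ,\qquad\varphi(b-u)+\gamma(u)\ge1+\delta\quad\text{for all }u.$$

It suffices to find a rigid $\pi\le(1+\delta)\varphi$ with slopes in $G$ and $\pi^\circ=\gamma$.

*Fill-in.* For a large integer $K$ define

$$h(x)=\min\Big\{\varphi(a)+\gamma(x-a):a\in\tfrac1K\mathbb Z^m\Big\}.$$

This function is periodic and subadditive and has slopes in $G$. It satisfies $0\le h\le\gamma$ and $h(b)\ge1+\delta$.

By Lemma 1, $h\le\varphi^\circ\le(1+\delta)\varphi$ on a ball around the origin that does not depend on $K$. Outside the integer translates of this ball, $\varphi$ is bounded away from zero and $h\le\varphi+O(1/K)$. So we can fix $K$ with $h\le(1+\delta)\varphi$ everywhere.

Choose $0<\eta<\min\{1/6,\delta/4\}$ such that $2\eta\le\varphi(a)$ for all $a\in\frac1K\mathbb Z^m\setminus\mathbb Z^m$. Then

$$h(x)<2\eta\quad\Longrightarrow\quad h(x)=\gamma(x-a)\text{ for some }a\in\mathbb Z^m.\tag{5}$$

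*Symmetry.* Put $h^-(x)=1-h(b-x)$. Subadditivity gives $h^-\le h$. With $v$ from Lemma 3 and a large integer $\nu$, put

$$w(x)=\tfrac12+\tfrac1\nu\,v\big(\nu(x-b/2)\big).$$

Then $w(x)+w(b-x)=1$ and $|w-\frac12|\le\eta$. Define

$$\pi=\operatorname{median}\{h,h^-,w\}=\min\{h,\max\{h^-,w\}\}.$$

This function is nonnegative and periodic, has slopes in $G$, and satisfies $h^-\le\pi\le h$. The map $u\mapsto1-u(b-\cdot)$ exchanges $h$ and $h^-$ and fixes $w$. Hence $\pi$ satisfies the symmetry condition. Near the origin $\pi=h=\gamma$.

We have $h(b/2)\ge(1+\delta)/2$ and $h^-(b/2)\le(1-\delta)/2$. So $\pi=w$ on a ball around $b/2$ that does not depend on $\nu$. For large $\nu$ this ball contains a full period of $w$ in its interior. Then every two elements of $G$ meet in $\pi$.

*Subadditivity.* By the symmetry condition, we must show that $\pi(x)+\pi(y)+\pi(z)\ge1$ whenever $x+y+z=b$. If $\pi=h$ at two of these points, say $x$ and $y$, then

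$$\pi(x)+\pi(y)\ge h(b-z)=1-h^-(z)\ge1-\pi(z).$$

Otherwise $\pi<h$ at two of them, say $y$ and $z$. There $\pi\ge w\ge\frac12-\eta$, so we are done if $\pi(x)\ge2\eta$. If $\pi(x)<2\eta$, then $\pi(x)<w(x)$ and hence $\pi(x)=h(x)$. By (5), (3) and periodicity,

$$1-\pi(z)=\pi(x+y)\le\pi(y)+\gamma(x-a)=\pi(y)+\pi(x).$$

So $\pi$ is minimal by Theorem 1.

*Rigidity.* Let $\theta$ be minimal with $E(\pi)\subseteq E(\theta)$. As in [8, 5], we first show that $\theta$ is affine wherever $\pi$ is.

The cones $C_i=\{x:\gamma(x)=g_i\cdot x\}$ are full-dimensional, and $\theta$ is additive on small vectors of $C_i$. So for $x\in C_i$, the value $j\theta(x/j)$ does not depend on the large integer $j$. It defines a nonnegative additive function on $C_i$. Such a function is monotone, hence linear, on every ray, and so it is linear on $C_i$. Thus $\theta(x)=g_i'\cdot x$ for small $x\in C_i$, for some vector $g_i'$. Since the cones cover $\mathbb R^m$ and $\theta$ is subadditive, $\theta$ is Lipschitz.

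Suppose $\pi$ is affine with gradient $g_i$ on an open set. For $x$ in this set and small $u\in C_i$ we have $(x,u)\in E(\pi)$, and so $\theta(x+u)=\theta(x)+g_i'\cdot u$. Hence $\theta$ has gradient $g_i'$ almost everywhere on the set, and it is locally affine there.

The slopes $g_i$ and $g_j$ meet along a hyperplane orthogonal to $g_i-g_j$. Continuity of $\theta$ gives

$$g_i'-g_j'=\lambda_{ij}(g_i-g_j)$$

for some scalar $\lambda_{ij}$. No three vertices of a polytope are collinear. Summing these equations around a triangle therefore gives $\lambda_{ij}=\lambda_{jk}=\lambda_{ik}$, a standard argument for indecomposability of polytopes [18]. So all the $\lambda_{ij}$ have one value $\lambda$.

The Lipschitz function $\theta-\lambda\pi$ now has the same gradient almost everywhere. It is periodic and vanishes at 0, so it is zero. Evaluating at $b$ gives $\lambda=1$. ∎

## 4 The Upper Bounds

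### 4.1 Two rows

In the plane it is enough to approximate $\varphi^\circ$ itself. Approximation by geometrically spaced tangents is a familiar device; see for example [17].

**Lemma 4** *Let $\psi$ be a gauge on $\mathbb R^2$ of asymmetry at most $\Delta$, and let $N\ge3$. There is an $N$-gauge $\gamma$ with $\psi\le\gamma\le\cosh\big(64\ln(2e\Delta)/N\big)\,\psi$.*

*Proof* Assume (2). For $N<8$ take $\gamma(x)=3\max\{x_1,x_2,-x_1-x_2\}$. It lies between $|x|_1$ and $6|x|_\infty$, so $\psi\le\gamma\le6\Delta\psi$. This is within the stated bound.

For $N\ge8$ let $j=\lfloor N/8\rfloor\ge N/16$. Split each side of the square $[-1,1]^2$ at a point where $\psi$ is smallest. We use at most $j$ linear functions on each of the eight parts.

By symmetry it suffices to treat $h(t)=\psi(1,t)$ on an interval $[t_0,1)$ where $h$ is nondecreasing. There $1/\Delta\le h\le2$, and the right derivative $\sigma$ of $h$ lies in $[0,1]$. The function

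$$\Phi(t)=\ln h(t)+\ln(\sigma(t)+1/\Delta)+t$$

is increasing and right-continuous, and it varies by less than $2\ln(2e\Delta)$ between any two points. So $[t_0,1)$ splits into at most $j$ left-closed intervals, on each of which $\Phi$ varies by at most $\kappa=2\ln(2e\Delta)/j$.

Let $t$ be the left endpoint of one of these intervals, and let $t'$ be a point in it. The tangent at $t$ has value $\ell=h(t)+\sigma(t)(t'-t)\ge h(t)$ at $t'$. Write

$$\tau=\sigma(t)+1/\Delta,\qquad\sigma(t')+1/\Delta=e^\alpha\tau,\qquad h(t')=e^\beta h(t).$$

Then $\alpha+\beta+(t'-t)\le\kappa$. Convexity and $1/\Delta\le h(t)$ give $\tau(t'-t)\le h(t')-h(t)+h(t)(t'-t)$. Therefore

$$\begin{aligned}h(t')-\ell&\le(\sigma(t')-\sigma(t))(t'-t)=(e^\alpha-1)\,\tau(t'-t)\\&\le(e^\alpha-1)(e^{\beta+t'-t}-1)\,h(t)\le(e^{\kappa/2}-1)^2\,\ell.\end{aligned}$$

Since $e^{\kappa/2}-1\le\sinh\kappa$, we get $h(t')\le\ell\cosh2\kappa$.

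Each tangent extends to a linear function that supports $\psi$. Let $\gamma_0$ be the maximum of these functions over all eight parts. By continuity and homogeneity, $\gamma_0\le\psi\le\gamma_0\cosh2\kappa$. Take $\gamma=\gamma_0\cosh2\kappa$. ∎

*Proof of the upper bound in Theorem 3.* Apply Lemma 4 to $\varphi^\circ$, then apply Corollary 2, and note that $\ln(2e\Delta)\le2\ln\Delta$. If Lemma 2 lowers the dimension to 1, then $\varphi^\circ$ is already a 2-gauge. ∎

### 4.2 Three or more rows

For $m\ge3$, a gauge cannot in general be approximated with few linear functions (see the remark after the proof of Theorem 5(b)). We aim directly at the weaker condition (4).

We need three known facts about a convex body $Q\subseteq\mathbb R^k$. Distances are measured in the Euclidean metric in which the uniform distribution on $Q$ has identity covariance.

- (F1) Every point of $Q$ is within distance $k+1$ of the centroid [13, Theorem 4.1].
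- (F2) A slab of width $r$ contains at most a fraction $r$ of the volume [16, Lemma 5.5].
- (F3) A halfspace whose boundary contains the centroid holds at most a fraction $1-1/e$ of the volume [11].

The next lemma combines cuts near the centroid, as in Bertsimas and Vempala [7], with a rounding argument of Shapley–Folkman type.

**Lemma 5** *Let $\psi$ be a gauge on $\mathbb R^m$ satisfying (2), and put $F(x,t)=\psi(x)+t$. Let $W\subseteq\mathbb R^m\times\mathbb R_+$ be such that $F\ge1$ at the average of any $n$ points of $W$, repetitions allowed. Let $0<\eta\le\frac14$, $k=m+1$ and $\Lambda=3k\Delta/(2\eta)$. Suppose that one of the following holds:*

*(i) $n\ge4(k+1)^{3/2}$ and $N\ge2m+1+8k\ln\Lambda$;*

*(ii) $n\ge(k+1)^{5/2}\Lambda^{k/J}$ and $N\ge2m+J(k+1)$ for some positive integer $J$.*

*Then there is an $N$-gauge $\gamma_0\le\psi$ with $\gamma_0(x)+t\ge1-2\eta$ for all $(x,t)\in W$.*

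*Proof* Let $\mathcal G$ be the set of functions $\hat g(x,t)=g\cdot x+t$ such that $g\cdot x\le\psi(x)$ for all $x$. Then $F=\max_{\hat g\in\mathcal G}\hat g$. We select members of $\mathcal G$ in rounds, and $\gamma_0$ will be the maximum of the selected functions $g\cdot x$. Call a point *covered* once some selected $\hat g$ is at least $1-2\eta$ there.

Begin with the $2m$ vectors $g=\pm e_i/\Delta$. They make $\gamma_0$ a gauge, and they leave uncovered only points of $W$ with $|x|_\infty<\Delta$ and $0\le t<1$.

Let $D$ be the unit $\ell_1$-ball of $\mathbb R^k$. By (2), $F\le1$ on $D$. As long as the set $W'$ of uncovered points of $W$ is nonempty, let $Q$ be the closure of $\operatorname{conv}(W'+\eta D)$. Initially $\operatorname{vol}Q<(3\Delta)^k$, and at all times $\operatorname{vol}Q\ge(2\eta/k)^k$. So $Q$ always keeps more than a fraction $\Lambda^{-k}$ of its initial volume. After $\hat g$ is selected, the new $Q$ lies in the halfspace $\hat g\le1-\eta$.

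Use the metric of the current $Q$, and put $r=(k+1)^{3/2}/n$.

*Claim. Every point of $Q$ is at distance less than $r$ from a point $z$ with $F(z)\ge1-\eta$.*

By Carathéodory's theorem, a point of $\operatorname{conv}(W'+\eta D)$ has the form $c=\sum_{i=0}^k\lambda_iw_i$ with $w_i\in W'+\eta D$. Take $\lfloor n\lambda_i\rfloor$ copies of each $w_i$. The fractional parts of the numbers $n\lambda_i$ add up to an integer $\nu\le k$. Add $\nu$ independent random points, each equal to $w_i$ with probability proportional to the $i$th fractional part.

We now have $n$ points whose sum has mean $nc$. By (F1), its expected squared distance from $nc$ is at most $k(k+1)^2$. So for some outcome the average $z$ is within $\sqrt k(k+1)/n$ of $c$. The point $z$ differs from an average of $n$ points of $W$ by an element of $\eta D$, and hence $F(z)\ge1-\eta$. Since $\sqrt k(k+1)/n<r$, the claim extends to the closure.

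In case (i) we have $r\le\frac14$. Apply the claim to the centroid of $Q$, and select $\hat g$ with $\hat g(z)=F(z)$. The new $Q$ lies in the halfspace $\hat g\le\hat g(z)$. By (F2) and (F3), the volume is multiplied by at most

$$1-\tfrac1e+\tfrac14<e^{-1/8}.$$

So all points are covered after at most $1+8k\ln\Lambda$ rounds.

In case (ii), consider the compact convex sets

$$\{c\in Q:\hat g(c)\le1-\eta-r\|\hat g\|\},\qquad\hat g\in\mathcal G,$$

where $\|\hat g\|>0$ is the dual norm. By the claim, they have no common point. By Helly's theorem, some subfamily of at most $k+1$ of them has no common point. Select the corresponding functions.

Every point of the new $Q$ satisfies $1-\eta-r\|\hat g\|<\hat g\le1-\eta$ for one of these functions. So the new $Q$ is covered by $k+1$ slabs of width $r$. By (F2), the volume is multiplied by at most $(k+1)r\le\Lambda^{-k/J}$. So all points are covered after at most $J$ rounds. ∎

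*Proof of the upper bounds in Theorems 4 and 5.* Let $\varphi$ be reduced and admissible, with asymmetry at most $\Delta$. Put $\psi=\varphi^\circ$, take $n\equiv1\pmod d$, and let

$$W=\{(nu,\ n\varphi(b-u)):u\in\mathbb R^m\}.$$

At the average of the points given by $u_1,\dots,u_n$, the function $F$ equals

$$\varphi^\circ\Big(\sum_iu_i\Big)+\sum_i\varphi(b-u_i)\ \ge\ \varphi(nb)=\varphi(b)\ \ge\ 1.$$

Whenever Lemma 5 applies, the gauge $\gamma=C\gamma_0$ with $C=n/(1-2\eta)$ satisfies $\gamma\le C\varphi^\circ$ and (4). The Fill-in Theorem then gives $\rho_{\rm one}\le C$. It remains to choose the parameters, using $k\le4m/3$.

For Theorem 5(a), take $n=d^*$ and $\eta=\epsilon/4$. Then $C<(1+\epsilon)d^*$ and $12\le\Lambda\le8m\Delta/\epsilon$. Condition (i) holds, because

$$2m+1+8k\ln\Lambda\le9k\ln\Lambda\le12m\ln(8m\Delta/\epsilon).$$

For Theorem 4 with $N\ge6m$, take $\eta=\frac14$ and $J=\lfloor N/(2m)\rfloor-1\ge N/(6m)$. Then $2m+J(k+1)\le N$ and $\Lambda^{k/J}\le(8m\Delta)^{8m^2/N}$. Take the least $n\equiv1\pmod d$ allowed by (ii). The bound follows from $C=2n$.

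For Theorem 4 with $m<N<6m$, use the coordinates (2) and put

$$\gamma(x)=2m\max\{x_1,\dots,x_m,-x_1-\dots-x_m\}.$$

Then $\psi\le\gamma\le2m^2\Delta\psi$. Corollary 2 gives $\rho_{\rm one}\le2m^2\Delta$, which is below the stated bound. ∎

## 5 Tightness and Counterexamples

An integer column $b-u$ forces every cut to pay either for that column or for the continuous displacement $u$. With small vectors $u$, this reduces our lower bounds to questions about gauges.

**Lemma 6** *Let $\psi$ be a polyhedral gauge of asymmetry at most $\Delta/2$. Let $U,R_0\subseteq\mathbb R^m$ be finite and let $M$ be a positive integer. Suppose that*

$$\psi(u_1+\dots+u_n)\ge1\quad\text{whenever }u_i\in U,\ \ 1\le n<M,\ \ (n-1)b\in\mathbb Z^m.\tag{6}$$

*Let $s\in\mathbb R_+^{R_0}$ and $y\in\mathbb R_+^U$ satisfy*

$$\sum_{r\in R_0}\gamma(r)s_r+\sum_{u\in U}\max\{0,1-\gamma(u)\}\,y_u\ge1\tag{7}$$

*for every $\gamma\ge0$ that is a maximum of at most $N$ linear functions. Then*

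$$\frac1{\rho_{\rm all}}\le\sum_{r\in R_0}\psi(r)s_r+\frac1M\sum_{u\in U}y_u.\tag{8}$$

*Proof* For $\kappa>0$ define

$$\varphi(x)=\min\Big\{\frac nM+\frac1\kappa\,\psi\Big(x-z-\sum_{i=1}^n(b-\kappa u_i)\Big):\ n\ge0,\ u_i\in U,\ z\in\mathbb Z^m\Big\}.$$

This function is subadditive and Lipschitz, and it vanishes exactly on $\mathbb Z^m$. It equals $\psi/\kappa$ near the origin, and $\varphi(b-\kappa u)\le1/M$ for $u\in U$.

We check that $\varphi(b)\ge1$. Only terms with $n<M$ matter. Such a term is at least $\psi(a/\kappa+\sum_iu_i)$, where $a=(1-n)b-z$. If $a=0$, then $n\ge1$ and (6) applies. The nonzero vectors $a$ are bounded away from the origin, so all other terms exceed 1 when $\kappa$ is small. Hence $\varphi$ is reduced and admissible.

Take $R=\kappa R_0$ and $P=\{b-\kappa u:u\in U\}$. Let $\pi$ be minimal with at most $N$ slopes. Then $\gamma=\kappa\pi^\circ$ is a nonnegative maximum of at most $N$ linear functions, and

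$$\pi(b-\kappa u)=1-\pi(\kappa u)\ge1-\gamma(u).$$

By (7), the point $(s,y)$ lies in the $N$-slope closure. Moreover, $\varphi[s,y]$ is at most the right-hand side of (8).

Finally, apply Corollary 2 with $C=1$ to the polyhedral gauge $\varphi^\circ$. For every small $\epsilon>0$ it gives a Lipschitz minimal function below $(1+\epsilon)\varphi$ with asymmetry at most $\Delta$. This proves (8). ∎

### 5.1 Logarithmically many slopes are necessary

The first example works for every $f$. It rests on the fact that a sum of points $(t,t^2)$ with $t>0$ never lies above the parabola.

**Lemma 7** *Let $k,n$ be positive integers with $2k\le m$ and $kn\ge4N$. Let $\lambda>1$, $L=\lambda^n$, $T\ge1$ and $\Delta\ge16T^2L^2$. Then, for every $f\notin\mathbb Z^m$,*

$$\frac1{\rho_{\rm all}}\le\frac1{\cosh\ln\lambda}+\binom k2\frac{n^2}T.$$

*Proof* Let $U$ consist of the points

$$u_{l,j}=\lambda^je_{2l-1}+\lambda^{2j}e_{2l},\qquad1\le l\le k,\quad1\le j\le n.$$

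Call $l$ the *level* of $u_{l,j}$. Let $V$ consist of the $\binom k2n^2$ vectors $u+Tu'$, where $u,u'\in U$ and $u$ has higher level than $u'$. Put $R_0=U\cup V$.

Let $\psi$ be the gauge whose unit ball is the convex hull of $R_0$ and the points $\pm e_i/(2T)$. Then $\psi\le1$ on $R_0$, and

$$|x|_1/(4TL^2)\le\psi(x)\le2T|x|_1.\tag{9}$$

So the asymmetry of $\psi$ is at most $8T^2L^2\le\Delta/2$.

*Condition (6).* For $t\ge1$ put

$$g_{l,t}(x)=\frac{2x_{2l-1}}t-\frac{x_{2l}}{t^2}-T\sum_{l<i\le k}x_{2i-1}.$$

On $U$, this function is 0 below level $l$, at most 1 on level $l$, and at most $-T$ above level $l$. It follows that it is at most 1 on $V$. It is also at most 1 at $\pm e_i/(2T)$. Hence $g_{l,t}\le\psi$.

Let $x$ be a nonempty sum of points of $U$, and let $l$ be the highest level used. Then $t=x_{2l-1}\ge1$ and $x_{2l}\le t^2$. So $\psi(x)\ge g_{l,t}(x)\ge1$, and (6) holds for every $M$.

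*Condition (7).* Let $A=\cosh\ln\lambda$ and $0<\beta<1$. Set

$$y_u=\frac1{1-\beta},\qquad s_u=\frac1{\beta A|U|}\quad(u\in U),\qquad s_r=\frac1{\beta T}\quad(r\in V).$$

If $\gamma(u)\le\beta$ for some $u\in U$, then (7) holds. So assume $\gamma>\beta$ on $U$. Assign each point of $U$ to the first linear function that attains the maximum $\gamma$ there.

If two points of different levels are assigned to the same function, then $\gamma(r)\ge\beta T$ for some $r\in V$, and (7) holds. Suppose this does not happen. The set where a given function is the first maximizer is a convex cone. So $U$ splits into at most $N$ runs, each consisting of consecutive points of one level. At least $|U|-2N\ge|U|/2$ points are interior to their runs.

For such a point we use the identity

$$u_{l,j}=\frac{\lambda^2}{\lambda+1}\,u_{l,j-1}+\frac1{\lambda(\lambda+1)}\,u_{l,j+1}.$$

The two coefficients add up to $\lambda-1+1/\lambda=2A-1$. Hence $\gamma(u_{l,j})\ge\beta(2A-1)$. The average of $\gamma$ over $U$ is therefore at least $\beta A$, and (7) holds again.

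Apply Lemma 6, then let $M\to\infty$, and then let $\beta\to1$. ∎

*Proof of the lower bound in Theorem 3.* Take $k=1$, $T=1$, $n=4N$ and $L=\sqrt\Delta/4$. Since $\Delta\ge256$,

$$\ln\lambda=\frac{\ln(\Delta/16)}{8N}\ge\frac{\ln\Delta}{16N}.$$

The instances have $4N$ columns of each kind. ∎

### 5.2 The factor $d+1$ is necessary

*Proof of Theorem 5(b).* Put $M=d+1$, $\eta=\epsilon/3$ and $n=\lceil N/\eta\rceil\le4N/\epsilon$. Let $U$ consist of the points $u_j=(1,j,j^2,0,\dots,0)$ for $1\le j\le n$. Let $R_0$ consist of the sums of two distinct points of $U$. Define

$$g_i(x)=x_1-2(i^2x_1-2ix_2+x_3),\qquad\psi(x)=\max\Big\{g_1(x),\dots,g_n(x),\ \frac{16n^2}\Delta|x|_\infty\Big\}.$$

Since $\psi(x)\le8n^2|x|_\infty$, the asymmetry of $\psi$ is at most $\Delta/2$.

We have $g_i(u_j)=1-2(i-j)^2$, so $\psi\ge1$ on $U$. This is all that (6) requires when $M=d+1$. Also, every $g_i$ is nonpositive on $R_0$, so $\psi\le32n^4/\Delta$ on $R_0$.

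Set $s_r=1/(2\eta)$ and $y_u=1/((1-\eta)^2n)$. If $\gamma\ge\eta$ at more than $N$ points of $U$, then two of them share a maximizing linear function. Their sum $r$ has $\gamma(r)\ge2\eta$. Otherwise $1-\gamma>1-\eta$ at $n-N\ge(1-\eta)n$ or more points of $U$. In both cases (7) holds.

The hypothesis on $\Delta$ gives $\Delta\ge8n^6M/\eta^2$. By Lemma 6,

$$\frac1{\rho_{\rm all}}\le\frac{8n^6}{\eta\Delta}+\frac1{(1-\eta)^2M}\le\frac{1+\eta}{(1-\eta)^2M}\le\frac1{(1-\epsilon)(d+1)}.\qquad∎$$

For irrational $f$ the same proof works with any $M$. In particular, the analogue of Lemma 4 fails for $m\ge3$.

*Proof of the lower bound in Theorem 4.* Theorem 5(b) with $\epsilon=\frac12$ gives $\rho_{\rm all}\ge d/2$. Next apply Lemma 7 with

$$k=\lfloor m/2\rfloor,\qquad n=\lceil4N/k\rceil,\qquad L=\Delta^{1/8},\qquad T=25N^2L.$$

Here $kn\le5N$ and $n\le15N/m$. Also $16T^2L^2=(10N)^4\sqrt\Delta\le\Delta$. The lemma gives

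$$1/\rho_{\rm all}\le2/\lambda+1/L\le3/\lambda,\qquad\text{where }\lambda=L^{1/n}\ge\Delta^{m/(120N)}.$$

So $\rho_{\rm all}\ge\max\{d/2,\lambda/3\}\ge(d+\lambda)/5$. ∎

## 6 Conclusions

For rational $f$, earlier work shows that $m+1$ slopes approximate the corner relaxation when all nonbasic variables are integer, and that $m+1$ linear pieces do so when all are continuous. With both kinds of variables and $m\ge2$, no bounded number suffices. The right number is logarithmic in the asymmetry. For $m\ge3$ and $d\ge4(m+2)^{3/2}$, the loss then stays near $d+1$ until the number of slopes becomes a power of the asymmetry.

Three questions remain open. The exponent of $\Delta$ in Theorem 4 lies between multiples of $m/N$ and $m^2/N$. For small $d$, we do not know whether the term $m^{3/2}$ in Theorem 5 can be lowered. Finally, our facets have few slopes but may have very many pieces, and the proofs do not give an efficient separation algorithm.

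## References

1. G. Averkov, A. Basu and J. Paat. Approximation of corner polyhedra with families of intersection cuts. *SIAM Journal on Optimization*, 28, 2018.
2. A. Basu, P. Bonami, G. Cornuéjols and F. Margot. On the relative strength of split, triangle and quadrilateral cuts. *Mathematical Programming*, 126, 2011.
3. A. Basu, M. Conforti, M. Di Summa and J. Paat. Extreme functions with an arbitrary number of slopes. *Mathematical Programming*, 172, 2018.
4. A. Basu, M. Conforti, M. Di Summa and J. Paat. The structure of the infinite models in integer programming. *Mathematics of Operations Research*, 44, 2019.
5. A. Basu, R. Hildebrand, M. Köppe and M. Molinaro. A $(k+1)$-slope theorem for the $k$-dimensional infinite group relaxation. *SIAM Journal on Optimization*, 23, 2013.
6. A. Basu, R. Hildebrand and M. Molinaro. Minimal cut-generating functions are nearly extreme. *Mathematical Programming*, 172, 2018.
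7. D. Bertsimas and S. Vempala. Solving convex programs by random walks. *Journal of the ACM*, 51, 2004.
8. G. Cornuéjols and M. Molinaro. A 3-slope theorem for the infinite relaxation in the plane. *Mathematical Programming*, 142, 2013.
9. M. X. Goemans. Worst-case comparison of valid inequalities for the TSP. *Mathematical Programming*, 69, 1995.
10. R. E. Gomory and E. L. Johnson. Some continuous functions related to corner polyhedra, I and II. *Mathematical Programming*, 3, 1972.
11. B. Grünbaum. Partitions of mass-distributions and of convex bodies by hyperplanes. *Pacific Journal of Mathematics*, 10, 1960.
12. E. L. Johnson. On the group problem for mixed integer programming. *Mathematical Programming Study*, 2, 1974.
13. R. Kannan, L. Lovász and M. Simonovits. Isoperimetric problems for convex bodies and a localization lemma. *Discrete and Computational Geometry*, 13, 1995.
14. M. Köppe and Y. Zhou. All cyclic group facets inject. arXiv:1807.09758.
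15. T. M. Lebair and A. Basu. Approximation of minimal functions by extreme functions. arXiv:1708.04344.
16. L. Lovász and S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Structures and Algorithms*, 30, 2007.
17. T. L. Magnanti and D. Stratila. Separable concave optimization approximately equals piecewise linear optimization. In *IPCO*, 2004.
18. G. C. Shephard. Decomposable convex polyhedra. *Mathematika*, 10, 1963.

## A Proofs for Section 2

*Proof of Lemma 1.* Fix $x$ and $\tau>0$. Subadditivity and the Lipschitz property give $\varphi(\tau x)\le\lfloor\tau/t\rfloor\varphi(tx)+O(t)$. Hence

$$\liminf_{t\downarrow0}\varphi(tx)/t\ge\varphi(\tau x)/\tau.$$

So $\varphi^\circ(x)$ exists and equals $\sup_{\tau>0}\varphi(\tau x)/\tau\ge\varphi(x)$. It is positively homogeneous and inherits subadditivity. The functions $\varphi(t\,\cdot)/t$ share a Lipschitz constant, so they converge uniformly on the unit sphere. Finally, a solution of (CP) satisfies

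$$\varphi[s,y]\ge\varphi\Big(\sum_rrs_r+\sum_ppy_p\Big)=\varphi(b)\ge1.\qquad∎$$

*Proof of Lemma 2.* Let $H$ be the zero set of $\varphi$. Its image in $\mathbb R^m/\mathbb Z^m$ is a closed subsemigroup of a compact group, and hence a subgroup. So $H$ is a closed subgroup of $\mathbb R^m$ containing $\mathbb Z^m$. Therefore $H=T^{-1}(\mathbb Z^{m'})$ for some surjective linear map $T$.

By subadditivity, $\varphi$ is constant on the cosets of $H$. Thus $\varphi=\tilde\varphi\circ T$ with $\tilde\varphi$ reduced and admissible. We have $\varphi^\circ=\tilde\varphi^\circ\circ T$, and $\tilde\varphi^\circ$ is a gauge. So the asymmetries are equal and finite.

Let $\tilde\pi$ be rigid. By Theorem 1, $\pi=\tilde\pi\circ T$ is minimal. Let $\theta$ be minimal with $E(\pi)\subseteq E(\theta)$. For $a\in H$ we get $\theta(x+a)=\theta(x)+\theta(a)$ for all $x$. Since $\theta$ is bounded, $\theta(a)=0$. Hence $\theta=\tilde\theta\circ T$, where $\tilde\theta$ is minimal and $E(\tilde\pi)\subseteq E(\tilde\theta)$. It follows that $\theta=\pi$. ∎

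## B Proof of Corollary 1

*Parts (a) and (b).* Let the inequality be $\sum_rc_rs_r+\sum_p\alpha_py_p\ge1$, and put $\Delta=q(\sqrt m\,q)^m$. Regard the coefficients as costs, and add the following columns:

- continuous columns $-r$ of cost $\Delta c_r$, for $r\in R$;
- continuous columns $\pm e_i$ of cost $\Delta$;
- integer columns $-p$ of cost $\Delta\alpha_p$, for $p\in P$.

Let $\varphi(x)$ be the infimum of the cost of representing $x$ modulo $\mathbb Z^m$. This function is subadditive and Lipschitz and vanishes on $\mathbb Z^m$. It satisfies $\varphi^\circ(r)\le c_r$, $\varphi(p)\le\alpha_p$ and $\varphi(-x)\le\Delta\varphi(x)$.

Suppose $b$ has a representation of cost less than 1. Fix its integer variables and its lattice vector. The continuous variables then satisfy a linear system with right-hand side in $\frac1q\mathbb Z^m$, and we may take a basic optimal solution. By Cramer's rule and Hadamard's inequality, each nonzero continuous variable is at least $1/\Delta$. So no added column $\pm e_i$ is used.

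Replace an amount $s>0$ of an added column $-r$ by an amount $\lceil s\rceil-s$ of $r$. This costs at most $c_r\le\Delta c_rs$. Replace each copy of an added column $-p$ by $q-1$ copies of $p$. Neither step changes the sum modulo $\mathbb Z^m$ or raises the cost. We obtain a solution of (CP) that violates the inequality, a contradiction.

Hence $\varphi$ is admissible with asymmetry at most $\Delta$, and $\ln\Delta=O(m\log(mq))$. The upper bounds of Theorems 3 and 5 were proved for admissible functions, so they give (a) and (b).

*Part (c).* Use the construction of Lemmas 6 and 7 with $k=T=1$, $n=4N$, $L=\lambda^{4N}$, $\beta=\frac12$, $M=8NL$ and $\kappa=1/q$. Note that $q=20dML^4$.

We check that this $\kappa$ is small enough. A nonzero vector $a$ in the proof of Lemma 6 has $|a|_1\ge1/d$. By (9), its term is at least

$$\frac{q}{4dL^2}-4ML^2=ML^2\ge1.$$

The integer columns lie in $\frac1q\mathbb Z^2$. After rescaling the continuous variables, the continuous columns are the integer vectors of $U$, whose entries are at most $L^2\le q$. The right-hand side of (8) equals $2/A+1/L\le5/\lambda$. ∎
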